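# A Condition-Number Threshold for the Central-Node Bottleneck in Nonconvex Minimax Problems with Identically Distributed Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized minimax algorithms are usually justified by the traffic they remove from a central node. We determine when this can shorten training. We consider $n$ nodes that sample the same distribution. Every sample loss is smooth, and the expected loss is nonconvex-strongly-concave with condition number $\kappa\ge 8$. A node computes one stochastic gradient per time slot and needs $\rho$ slots to send or receive one bit per coordinate, however many neighbors it has.

Treat smoothness, variance and the initial gap as constants, and let $\epsilon$ be small and $1\le\rho\lesssim\kappa\epsilon^{-2}$. We give an algorithm that finds an $\epsilon$-stationary point in time $\tilde O(\kappa\sqrt\rho\,\epsilon^{-2}+\kappa^{3/2}\epsilon^{-3}/n)$ on every connected network. In high dimension, this is optimal up to logarithms on the star, and on every network when $\kappa\le\sqrt\rho$. The lower bounds cover all randomized first-order protocols with arbitrary messages. When $\kappa>\sqrt\rho$, the same algorithm on a binary tree lowers the first term to $\sqrt\kappa\,\rho^{3/4}\epsilon^{-2}$. Thus, in this setting and up to logarithms, some network beats the best parameter-server protocol if and only if $\kappa\gg\sqrt\rho$ and $n\gg\sqrt{\kappa/\rho}/\epsilon$.

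## 1 Introduction

Robust learning and policy evaluation lead to stochastic problems of the form

$$\min_{x\in\mathbb R^{d_1}}\Phi(x),\qquad \Phi(x)=\max_{y\in\mathcal Y}f(x,y),\qquad f(x,y)=\mathbb E_\xi F(x,y;\xi),\tag{1}$$

where $\mathcal Y$ is closed and convex, and $f$ is nonconvex in $x$ and strongly concave in $y$. The goal is an $\epsilon$-stationary point, meaning $\|\nabla\Phi(x)\|\le\epsilon$.

Xian, Huang, Zhang and Huang [1] proposed DM-HSGD, a decentralized variance-reduced method that uses $O(\kappa^3\epsilon^{-3})$ stochastic gradients and has linear speedup. Following Lian et al. [2], they motivate decentralization by the congestion at a parameter server.

Gradient counts and round counts cannot test this motivation, because neither measures congestion. Comparing two particular algorithms cannot test it either. A server may compress messages, contact few workers, or work alone for long periods. The relevant comparison is between the fastest protocol on a star and the fastest protocol on any network built from the same machines.

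We make this comparison for identically distributed data, the usual setting of data-parallel training. Our contributions, under the assumptions and parameter range of Section 4, are as follows.

1. We give one algorithm that runs on every connected network with the same time bound. No spectral gap appears in the bound.
2. We prove high-dimensional lower bounds for arbitrary randomized protocols. They determine the optimal time on the star up to logarithms. They also show that all connected networks, from the path to the complete graph, are equally fast up to logarithms when $\kappa\le\sqrt\rho$.
3. We show that this threshold is the right one. Above it, with enough nodes, a binary tree is polynomially faster than every protocol on the star. For $\kappa\ge\rho^{3/2}$ and enough nodes, a ring is faster than the star by a factor $\tilde\Theta(\sqrt\rho)$.

Above the threshold we do not determine the exact time of the best network.

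Section 2 reviews earlier work. Section 3 gives the model and the algorithm, Section 4 states the results, and Section 5 concludes. The appendices contain the proofs.

**Table 1.** Time bounds, omitting logarithms and treating $L,\Delta,\sigma$ as constants. The first two rows charge $\rho$ slots per vector sent, and $1-\lambda_W$ is the spectral gap. Those two methods also allow non-identical data.

| Result | Network | Time |
|---|---|---|
| DM-HSGD [1] | bounded degree | $O\big(\rho\kappa^3(\epsilon^{-2}+\epsilon^{-3}/n)/(1-\lambda_W)^2\big)$ |
| DREAM [3] | bounded degree | $O\big(\rho\kappa^2\epsilon^{-2}/\sqrt{1-\lambda_W}+\kappa^3\epsilon^{-3}/n\big)$ |
| Theorems 1, 3 | star | $\Theta(\kappa\sqrt\rho\,\epsilon^{-2}+\kappa^{3/2}\epsilon^{-3}/n)$ |
| Theorems 1, 3 | any, if $\kappa\le\sqrt\rho$ | $\Theta(\kappa\sqrt\rho\,\epsilon^{-2}+\kappa^{3/2}\epsilon^{-3}/n)$ |
| Theorem 2 | balanced binary tree | $O(\sqrt\kappa\,\rho^{3/4}\epsilon^{-2}+\kappa^{3/2}\epsilon^{-3}/n)$ |

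## 2 Related Works

### 2.1 Centralized Minimax Optimization

On one machine, SGDA [5] uses $O(\kappa^3\epsilon^{-4})$ stochastic gradients and SREDA [6] uses $O(\kappa^3\epsilon^{-3})$. SAPD+ [7] improved the dependence on $\kappa$, and VR-SPDE [8] attains $O(\kappa^{3/2}\epsilon^{-3})$ for Moreau-envelope stationarity.

Zhang, Wu and Yang [9] proved a matching lower bound for zero-respecting algorithms under mean-squared smoothness. We use their quadratic lifting from minimization to minimax problems. For finite sums of $N$ terms, Catalyst acceleration gives a factor $N^{3/4}\sqrt\kappa$ [10]; see [11] for lower bounds. Our exponent $3/4$ comes from the same balance.

### 2.2 Decentralized Optimization

DREAM [3] and DAMA [4] improve the communication or network dependence of [1]. They do not compare against all centralized protocols.

The closest work on running time is by Tyurin and Richtárik [12] and Tyurin [13, 14]. It treats minimization without smooth sample losses and places its limits on individual links. A hub's total capacity then grows with its degree, so the hub is not congested. The lower bounds in [13, 14] concern zero-respecting algorithms with sparsified messages. Patel et al. [15] combine variance reduction with local steps and count communication rounds.

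Our hard function follows the chain constructions of [16, 17], but makes each link a separate Gaussian mean-estimation problem in one shared block of coordinates. Communication bounds for a single such problem are known [18, 19], and we adapt the Fisher-information argument of [19]. Kim [20] also reduces bit-constrained optimization to mean estimation.

## 3 Proposed New Algorithm

### 3.1 Preliminaries

Write $z=(x,y)$ and $d=d_1+d_2$. A *network* is a connected undirected graph on $n$ nodes. In each time slot, every node may do two things.

- It evaluates $\nabla F(z;\xi)$ once, at any point $z$. The sample $\xi$ is either fresh or one that this node drew earlier. Samples are accessible only through these evaluations.
- It then exchanges bit strings with its neighbors, sending at most $B$ bits and receiving at most $B$ bits in total.

Each message begins with the names of its sender and recipient. These count toward $B$, and we assume $B\ge4\lceil\log_2(n+1)\rceil$. A protocol must respect the limits whatever the oracle returns. Other computation, memory and shared randomness are free. The graph and the problem parameters are known, and one node produces the output.

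We set $\rho=d/B$. A parameter server corresponds to the star. The notation $\tilde O$ hides powers of $\log(ndL\Delta/\epsilon^2)$, and $C$ denotes a sufficiently large absolute constant. In this section and Appendix A we rescale so that the smoothness constant is $L=1$. The strong concavity constant is then $\mu=1/\kappa$.

### 3.2 Accelerated Minimax Method with an Anchor Ladder

One node, the *root*, runs the optimization. The others only help it estimate gradients.

**Requests.** A request asks for $\nabla f(z)-\nabla f(z')$, or for $\nabla f(z)$, to accuracy $\zeta$. A one-sample estimate has standard deviation at most $\min\{\|z-z'\|,2\sigma\}$ in the first case and $\sigma$ in the second. This bound divided by $\zeta$ is the request's *noise ratio* $b$.

**The ladder.** A ladder with tolerance $\tau$ answers gradient queries along a path of length at most $P$. Let $r_j=2^{j-1}\tau$, and let $J\ge0$ be least with $r_J\ge P$.

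The ladder stores anchors $a_0,\dots,a_J$, initially all equal to the starting point. It also stores vectors $g_0,\dots,g_J$. Initially $g_J$ is a requested estimate of $\nabla f(a_J)$ and the others are zero.

On a query $z$, it finds the largest $j$ with $\|z-a_j\|>r_j$. If there is one, it sets

$$a_0=\dots=a_j=z,\qquad g_0=\dots=g_{j-1}=0,$$

and requests $g_j\approx\nabla f(z)-\nabla f(a_{j+1})$. It then returns $\sum_i g_i$. All requests have accuracy $\tau/(2J+2)$. This is a distance-triggered form of nested variance reduction [21].

**Local epochs.** For centers $c,w$ and a parameter $\nu\in[\mu,1]$, consider

$$\min_x\max_{y\in\mathcal Y}\ f(x,y)+\|x-c\|^2-\tfrac\nu2\|y-w\|^2.\tag{2}$$

Its saddle operator is $M(z)=(\nabla_xf+2(x-c),\,-\nabla_yf+\nu(y-w))$. Let $M_\xi$ be the same operator with $F(\cdot;\xi)$ in place of $f$.

$\mathrm{Epoch}(c,w,\bar z)$ queries the ladder once to obtain $\bar M\approx M(\bar z)$. Starting at $\bar z$, the root then takes $\lceil6/\eta\rceil$ steps on its own, with $\eta=\nu^2/5400$ and a fresh sample in each:

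$$g=\bar M+M_\xi(z)-M_\xi(\bar z),\qquad x\leftarrow x-\eta g_x,\qquad y\leftarrow \Pi_{\mathcal Y}(y-\eta g_y/\nu).\tag{3}$$

It repeats this run logarithmically many times and selects one endpoint by Lemma 1(b). The update is the saddle-point SVRG step of [22]. Algorithm 1 places it in a Catalyst scheme [10, 23].

**Algorithm 1**

**Input:** $c=0$, $y=v=0$, $z=(0,0)$.

**Parameters:** $\nu=\max\{1/\kappa,1/\sqrt\rho\}$, $\alpha=1/\sqrt{2\nu\kappa}$, $\tau=\epsilon/(2000\sqrt\kappa)$, $I=\lceil C\log(\Delta/\epsilon^2)\rceil$, $K=\lceil I/\alpha\rceil$. The path budgets $P$ are given in Section A.3.

1. Start a ladder at $z$ with tolerance $\tau$.
2. Run a stage and obtain $x$. If $\|x-c\|>\epsilon/8$, set $c\leftarrow x$ and repeat this line.
3. Start a new ladder at $z$ with tolerance $\tau/\kappa$. Run one more stage and output its result.

A *stage* repeats the following $K$ times and returns the last $x$.

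- Set $w=(y+\alpha v)/(1+\alpha)$.
- Perform $z\leftarrow\mathrm{Epoch}(c,w,z)$ a total of $I$ times, and write $z=(x,y^+)$.
- Set $v\leftarrow y+(y^+-y)/\alpha$ and then $y\leftarrow y^+$.

### 3.3 Discussions on the Threshold

This subsection gives intuition and is not used in the proofs. Suppose nodes are plentiful. A request with noise ratio $b$ takes time about $b^2$ at the root alone, $b\sqrt\rho$ through a hub, and $\rho$ on a binary tree.

Such a request is needed once per $b\tau$ of path length. The cost per length $\tau$ is therefore $\min\{b,\sqrt\rho\}$ on the star and $\min\{b,\rho/b\}$ on the tree. Both have maximum $\sqrt\rho$, reached at $b=\sqrt\rho$. The tree saves time at the larger scales, but it saves nothing at this one.

To benefit from the tree, an algorithm must take steps longer than $\sqrt\rho\,\tau$. Nonconvexity limits a step to the size of one proximal subproblem, in which $y$ travels about $\kappa\tau$. Long enough steps are therefore available only when $\kappa>\sqrt\rho$.

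## 4 Convergence Analysis

**Assumption 1** (Smooth samples). For every $\xi$, $\nabla F(\cdot;\xi)$ is $L$-Lipschitz on $\mathbb R^d$.

**Assumption 2** (Identical data and bounded variance). All nodes sample independently from one distribution. For all $z$, $\mathbb E\nabla F(z;\xi)=\nabla f(z)$ and $\mathbb E\|\nabla F(z;\xi)-\nabla f(z)\|^2\le\sigma^2$.

**Assumption 3** (Initial point). We have $0\in\mathcal Y$, $\Phi(0)-\inf\Phi\le\Delta$ and $\|\nabla f(0,0)\|^2\le L\Delta$.

**Assumption 4** (Strong concavity). The function $f(x,\cdot)$ is $\mu$-strongly concave, and $\kappa=L/\mu\ge8$.

As in the formal assumptions of [1], strong concavity concerns the expected loss. Individual samples need not be concave. Define

$$A=\frac{L\Delta}{\epsilon^2},\qquad S=\frac{\sqrt\kappa\,\sigma}{\epsilon}.$$

All results assume, for a small absolute constant $c_0$, that

$$\kappa\le S\le c_0A/\kappa,\qquad 1\le\rho\le S^2.\tag{4}$$

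The first condition says that $\epsilon\le\min\{\sigma/\sqrt\kappa,\ c_0L\Delta/(\kappa^{3/2}\sigma)\}$.

**Theorem 1.** Let Assumptions 1 to 4 and (4) hold. On every network, Algorithm 1 outputs an $\epsilon$-stationary point with probability at least $2/3$ in time

$$\tilde O\Big(\kappa A\sqrt\rho+\frac{\kappa AS}{n}\Big).$$

**Theorem 2.** Under the same conditions, on every network of bounded degree, its time is also

$$\tilde O\Big(A\sqrt\kappa\,\rho^{3/4}+\kappa A+\frac{\kappa AS}{n}\Big).$$

The term $\kappa A$ can be omitted if the diameter is $\tilde O(\rho)$, as it is for a balanced binary tree.

For the lower bounds, take

$$d_1=d_2=2k,\qquad \mathcal Y=\mathbb R^{d_2},\qquad k\ge CA\log(nA).\tag{5}$$

Let $\mathcal T(G)$ be the least time in which some protocol on $G$ succeeds with probability at least $2/3$ on every instance satisfying Assumptions 1 to 4.

**Theorem 3.** Let (4) and (5) hold. Every network $G$ satisfies

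$$\mathcal T(G)=\Omega\Big(A\min\{\kappa\sqrt\rho,\rho\}+\frac{\kappa AS}{n}\Big).$$

In addition, $\mathcal T(\mathrm{star})=\Omega(\kappa A\sqrt\rho)$ and $\mathcal T(\mathrm{ring})=\Omega(\kappa A)$.

**Corollary 1.** Under (4) and (5), the formula $\mathcal T(G)=\tilde\Theta\big(\kappa A(\sqrt\rho+S/n)\big)$ holds for the star. If $\kappa\le\sqrt\rho$, it holds for every network. In these cases linear speedup ends at $n=\tilde\Theta(S/\sqrt\rho)$.

**Corollary 2.** Under (4) and (5), put $U=\min\{\kappa/\sqrt\rho,\ n\sqrt\rho/S\}$. Then

$$\tilde\Omega(1+\sqrt U)\ \le\ \frac{\mathcal T(\mathrm{star})}{\min_G\mathcal T(G)}\ \le\ \tilde O(1+U).$$

If $\kappa\ge\rho^{3/2}$ and $n\ge S$, then $\mathcal T(\mathrm{ring})=\tilde\Theta(\kappa A)$ and $\mathcal T(\mathrm{star})=\tilde\Theta(\kappa A\sqrt\rho)$.

**Remark 1.** For $n=\rho=1$, the theorems give $\tilde\Theta(\kappa^{3/2}L\Delta\sigma\epsilon^{-3})$. This is the rate of [8, 9]. Here the lower bound holds for all randomized algorithms and with every sample smooth.

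**Remark 2.** If every sample must be $\mu$-strongly concave in $y$, our proof gives only $\mathcal T(G)=\Omega(A(\sqrt\rho+S/n))$. In that smaller class, all networks remain equivalent for bounded $\kappa$, but we do not claim the threshold $\sqrt\rho$.

## 5 Conclusion

With identically distributed data and smooth sample losses, a central node need not slow down minimax training. In our model and parameter range, it does so beyond logarithmic factors exactly when two conditions hold. The condition number must be well above $\sqrt\rho$, and the number of nodes must be well above the star's limit for linear speedup.

For $\kappa>\sqrt\rho$ and many nodes, the best network's time lies between $A\rho$ and $A\sqrt\kappa\rho^{3/4}$, up to logarithms. We leave this gap open. Our lower bounds also apply to the larger class with non-identical data, but our upper bounds do not.

## References

[1] W. Xian, F. Huang, Y. Zhang, H. Huang. A faster decentralized algorithm for nonconvex minimax problems. NeurIPS, 2021.

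[2] X. Lian, C. Zhang, H. Zhang, C.-J. Hsieh, W. Zhang, J. Liu. Can decentralized algorithms outperform centralized algorithms? NeurIPS, 2017.

[3] L. Chen, H. Ye, L. Luo. An efficient stochastic algorithm for decentralized nonconvex-strongly-concave minimax optimization. AISTATS, 2024.

[4] H. Cai, S. Alghunaim, A. Sayed. DAMA: A unified accelerated approach for decentralized nonconvex minimax optimization, Part I. arXiv:2512.13920.

[5] T. Lin, C. Jin, M. Jordan. On gradient descent ascent for nonconvex-concave minimax problems. ICML, 2020.

[6] L. Luo, H. Ye, Z. Huang, T. Zhang. Stochastic recursive gradient descent ascent for stochastic nonconvex-strongly-concave minimax problems. NeurIPS, 2020.

[7] X. Zhang, N. Aybat, M. Gürbüzbalaban. SAPD+: An accelerated stochastic method for nonconvex-concave minimax problems. NeurIPS, 2022.

[8] H. Zhang, M. Zhang, Z. Xu. Single-loop stochastic projected damped extragradient methods for stochastic nonconvex–(strongly) concave minimax optimization. arXiv preprint, 2026.

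[9] S. Zhang, Q. Wu, J. Yang. Tight lower bounds for stochastic nonconvex-strongly-concave minimax optimization. arXiv:2609.35206.

[10] S. Zhang, J. Yang, C. Guzmán, N. Kiyavash, N. He. The complexity of nonconvex-strongly-concave minimax optimization. UAI, 2021.

[11] Q. Zhou. Near-optimal complexity of finite-sum nonconvex-strongly-concave minimax optimization. arXiv:2610.04944.

[12] A. Tyurin, P. Richtárik. On the optimal time complexities in decentralized stochastic asynchronous optimization. arXiv:2405.16218.

[13] A. Tyurin. Proving the limited scalability of centralized distributed optimization via a new lower bound construction. arXiv:2506.23836.

[14] A. Tyurin. Optimality in decentralized optimization under bandwidth constraints. arXiv:2603.20735.

[15] K. Patel, L. Wang, B. Woodworth, B. Bullins, N. Srebro. Towards optimal communication complexity in distributed non-convex optimization. NeurIPS, 2022.

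[16] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Mathematical Programming, 2020.

[17] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. Mathematical Programming, 2023.

[18] M. Braverman, A. Garg, T. Ma, H. Nguyen, D. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. STOC, 2016.

[19] L. Barnes, Y. Han, A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. JMLR, 2020.

[20] M. Kim. Information-theoretic lower bounds for bit-constrained stochastic optimization via a reduction to compressed Gaussian mean estimation. arXiv:2606.00703.

[21] D. Zhou, P. Xu, Q. Gu. Stochastic nested variance reduction for nonconvex optimization. JMLR, 2020.

[22] B. Palaniappan, F. Bach. Stochastic variance reduction methods for saddle-point problems. NeurIPS, 2016.

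[23] J. Yang, S. Zhang, N. Kiyavash, N. He. A Catalyst framework for minimax optimization. NeurIPS, 2020.

[24] D. Hsu, S. Sabato. Loss minimization and parameter estimation with heavy tails. JMLR, 2016.

[25] S. Boucheron, G. Lugosi, P. Massart. Concentration Inequalities. Oxford University Press, 2013.

[26] K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. Handbook of the Geometry of Banach Spaces, 2001.

# A Proof of Convergence Analysis

## A.1 Basic Lemmas

**Lemma 1.**

(a) The function $\Phi$ is $2\kappa$-smooth [5, Lemma 4.3]. The proof does not need $\mathcal Y$ to be bounded.

(b) Suppose that independent random points each lie within distance $r$ of a target with probability at least $3/4$. From $O(\log(1/p))$ such points, select the one that is the center of the smallest ball containing more than half of them. It lies within $3r$ of the target with probability at least $1-p$ [24].

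(c) Let a continuous operator satisfy $\langle M(z)-M(z'),z-z'\rangle\ge\|z-z'\|^2$ on a closed convex set, in some Hilbert norm. Its variational inequality has a unique solution. Adding a constant vector $g$ to $M$ moves that solution by at most the dual norm of $g$.

For (b), Hoeffding's inequality puts more than half of the points within $r$ of the target. The selected ball then has radius at most $2r$ and contains one of them. Existence in (c) is standard, and the bound follows by adding the two variational inequalities.

The algorithm uses (b) only $A^{O(1)}$ times. We choose $p$ so that all uses succeed with probability at least $2/3$, and argue on this event. On other runs the algorithm is stopped when it exhausts its time or path budget.

## A.2 Important Conclusions

**Lemma 2** (Requests). A request of Algorithm 1 with noise ratio $b$ can be served in time $\tilde O(1+b\sqrt\rho+b^2/n)$. On a network of bounded degree and diameter $D$, time $\tilde O(\rho+\min\{b,D\}+b^2/n)$ also suffices.

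*Proof.* Use the first $m$ nodes of a breadth-first tree at the root. Send them the query points, let each process $\lceil100b^2/m\rceil$ fresh samples, and sum their averages up the tree. By Chebyshev's inequality, the exact overall average has error at most $\zeta/2$ with probability at least $24/25$.

Round the points and local averages so that the result changes by at most $\zeta/2$. Assumption 1 controls the effect of rounding the points. The norms of the points are bounded by the path budgets. These budgets, $\sigma$ and $\|\nabla f(0)\|$ are all at most $A^{O(1)}\zeta$. By Markov's inequality, words of $O(\log(ndA))$ bits overflow with probability at most $1/10$; overflowing values are clipped. One trial thus succeeds with probability at least $3/4$, and Lemma 1(b) applies.

Using one edge at a time, a trial takes $\tilde O(1+(m-1)\rho+b^2/m)$ slots. Take $m=\min\{n,\lceil b/\sqrt\rho\rceil\}$.

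For bounded degree, split each vector into $\tilde O(\rho)$ packets and pipeline them, alternating among the edges at each node. A trial then takes $\tilde O(\rho+\min\{m,D\}+b^2/m)$ slots. Take the better of $m=\min\{n,\lceil b\rceil\}$ and $m=n$. ∎

**Lemma 3** (Ladder). Suppose a ladder with tolerance $\tau\le\sigma$ answers $Q$ queries along a path of length at most $P$. Put $V=(P+\sigma)/\tau$. Every answer has error at most $\tau$. There are at most $\min\{Q+1,O(V)\}$ requests, and their noise ratios satisfy

$$\sum b=\tilde O(V),\qquad \max b=\tilde O(\sigma/\tau).$$

*Proof.* For $j<J$, the vector $g_j$ always estimates $\nabla f(a_j)-\nabla f(a_{j+1})$. Their sum with $g_J$ therefore estimates $\nabla f(a_0)$ within $\tau/2$. After each update, $\|z-a_0\|\le\tau/2$. This proves the error bound.

Level $J$ is never triggered. A request at level $j<J$ occurs only after the path has traveled more than $r_j$ since $a_j$ was last set. There are thus at most $P/r_j$ such requests. Since $j$ was the largest violated level, $\|z-a_{j+1}\|\le2r_j$, so $b=\tilde O(\min\{r_j,\sigma\}/\tau)$. The initial request has $b=\tilde O(\sigma/\tau)$. Summing over levels finishes the proof. ∎

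Let $z_c(w)=(x_c(w),y_c(w))$ solve (2), and put $\|z\|_\nu^2=\|x\|^2+\nu\|y\|^2$. The dual norm satisfies $\|g\|_*\le\|g\|/\sqrt\nu$. The operator $M$ is $1$-strongly monotone in $\|\cdot\|_\nu$. Hence Lemma 1(c) gives

$$\|z_c(w)-z_{c'}(w')\|_\nu\le2\|c-c'\|+\sqrt\nu\|w-w'\|.\tag{6}$$

**Lemma 4** (Epoch). An epoch, with selection in the norm $\|\cdot\|_\nu$, takes $\tilde O(\nu^{-2})$ local slots. Its output satisfies

$$\|z^+-z_c(w)\|_\nu\le\tfrac12\|\bar z-z_c(w)\|_\nu+\tfrac32\tau/\sqrt\nu.$$

*Proof.* Put $e=\bar M-M(\bar z)$, and let $z^\circ$ solve the variational inequality of $M+e$. Then $\|z^\circ-z_c(w)\|_\nu\le\tau/\sqrt\nu$.

Each $M_\xi$ is $\Lambda$-Lipschitz from $\|\cdot\|_\nu$ to its dual, with $\Lambda=3/\nu$. The direction in (3) satisfies

$$g-M(z^\circ)-e=[M_\xi(z)-M_\xi(z^\circ)]+[M_\xi(z^\circ)-M_\xi(\bar z)-M(z^\circ)+M(\bar z)].$$

The second bracket is centered. Step (3) is a projected step in $\|\cdot\|_\nu$, and $z^\circ$ is fixed by the same step with direction $M(z^\circ)+e$. Therefore

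$$\mathbb E\|z_{\rm new}-z^\circ\|_\nu^2\le(1-2\eta+2\eta^2\Lambda^2)\|z-z^\circ\|_\nu^2+2\eta^2\Lambda^2\|\bar z-z^\circ\|_\nu^2.$$

Since $\eta\Lambda^2=1/600$, the expected squared distance after $\lceil6/\eta\rceil$ steps is at most $\exp(-6)+1/300\le1/144$ times its initial value. So the distance shrinks by a factor $6$ with probability at least $3/4$. Lemma 1(b) gives $\|z^+-z^\circ\|_\nu\le\frac12\|\bar z-z^\circ\|_\nu$. The triangle inequality completes the proof. ∎

Define

$$\hat\Phi(c)=\min_x\{\Phi(x)+\|x-c\|^2\},\qquad D_c(y)=\min_x\{f(x,y)+\|x-c\|^2\}.$$

Let $(x_c^*,y_c^*)$ be the saddle point of $f(x,y)+\|x-c\|^2$, so that $\max_{\mathcal Y}D_c=\hat\Phi(c)$. Set

$$h_c(w)=\hat\Phi(c)-\max_{y\in\mathcal Y}\{D_c(y)-\tfrac\nu2\|y-w\|^2\},\qquad R_c(y,v)^2=h_c(y)+\tfrac\mu4\|v-y_c^*\|^2.$$

The function $h_c$ is the Moreau envelope of a $\mu$-strongly convex function, and $\nu\ge\mu$. It is therefore $\nu$-smooth and $\mu/2$-strongly convex. Its minimum is $h_c(y_c^*)=0$, and $\nabla h_c(w)=\nu(w-y_c(w))$. In particular $\|\nabla h_c\|^2\le2\nu h_c$, so $\sqrt{h_c}$ is $\sqrt{\nu/2}$-Lipschitz.

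**Lemma 5.** We have $\|x_c(w)-x_c^*\|^2\le2h_c(w)$. Moreover, $R_c(y,v)$ is $2$-Lipschitz in $c$.

*Proof.* The point $x_c(w)$ minimizes the $1$-strongly convex function $f(\cdot,y_c(w))+\|\cdot-c\|^2$, whose value at $x_c^*$ is at most $\hat\Phi(c)$. Thus

$$\tfrac12\|x_c(w)-x_c^*\|^2\le\hat\Phi(c)-D_c(y_c(w))\le h_c(w).$$

As a function of $c$, $h_c(w)$ is a difference of two Moreau envelopes of $1$-weakly convex functions. Its gradient is $2(x_c(w)-x_c^*)$. By the first claim, $\sqrt{h_c(w)}$ is $\sqrt2$-Lipschitz in $c$. Lemma 1(c) in the norm $\|\cdot\|_\mu$ gives $\sqrt\mu\|y_c^*-y_{c'}^*\|\le2\|c-c'\|$. So $R_c$ is $\sqrt3$-Lipschitz in $c$. ∎

Call a state $(y,v,z)$ *$r$-warm for $c$* if $R_c(y,v)\le r$ and $\|z-z_c(w)\|_\nu\le r$, where $w=(y+\alpha v)/(1+\alpha)$. By (6) and Lemma 5, it is then $(r+2\|c-c'\|)$-warm for $c'$.

**Lemma 6** (Stage). Let a stage use tolerance $\tau'$, and put $\gamma=\sqrt\kappa\,\tau'$. Suppose it starts $r$-warm, with $\gamma\le r\le A^2\gamma$. Then it returns $x$ with $\|x-x_c^*\|\le60\gamma$, and it ends $O(\gamma)$-warm. The starting and final points of its epochs form a path of Euclidean length $\tilde O(\sqrt\kappa\,r)$.

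*Proof.* Drop the subscript $c$ from $h$, $R$ and $y^*$.

*Exact step.* First suppose $y^+=y_c(w)=w-g/\nu$, where $g=\nabla h(w)$. This is Nesterov's method, and we recall its analysis. With $\tilde v=(1-\alpha)v+\alpha w$, we have

$$v^+=\tilde v-\frac{g}{\alpha\nu},\qquad \alpha(\tilde v-y^*)=\alpha(w-y^*)+(1-\alpha)(w-y).$$

Use $h(y^+)\le h(w)-\|g\|^2/(2\nu)$ and $\alpha^2\nu=\mu/2$. Expanding the square gives

$$(R^+)^2\le h(w)+\alpha\langle g,y^*-w\rangle+(1-\alpha)\langle g,y-w\rangle+\tfrac\mu4\|\tilde v-y^*\|^2\le(1-\alpha)R^2.$$

The last inequality uses convexity of the squared norm and strong convexity of $h$.

*Inexact step.* Now suppose the $I$ epochs begin within $O(r)$ of $z_c(w)$ in $\|\cdot\|_\nu$. By Lemma 4, they stay within $O(r)$ of it and end within $4\tau'/\sqrt\nu$. Compared with the exact step, $y^+$ changes by at most $4\tau'/\nu$ and $v^+$ by at most $4\tau'/(\alpha\nu)$. Hence

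$$R^+\le(1-\alpha/2)R+4\tau'/\sqrt\nu.\tag{7}$$

After $i$ such steps, $R\le(1-\alpha/2)^ir+12\gamma$.

*Warm starts.* Strong convexity gives $\|w-y\|\le\alpha\|v-y\|\le2R/\sqrt\nu$, and so $\sqrt{h(w)}\le3R$. It follows that

$$\sqrt\nu\|w^+-w\|\le2R^++\frac{\|\nabla h(w)\|+4\tau'}{\sqrt\nu}=O(R+\gamma).$$

By (6), the next $I$ epochs begin within $O(R+\gamma)=O(r)$ of their target. The constants do not depend on the step, so (7) holds throughout the stage by induction.

*Conclusion.* The choice of $K$ gives $R\le13\gamma$ both before and after the last step. The final state is therefore $O(\gamma)$-warm. Lemma 5 gives $\|x-x_c^*\|\le4\gamma+39\sqrt2\,\gamma\le60\gamma$. Each epoch moves $z$ by $O(r/\sqrt\nu)$ in Euclidean norm, and there are $KI=\tilde O(\sqrt{\nu\kappa})$ epochs. ∎

## A.3 Proof for Theorems 1 and 2

*The initial state.* Assumption 3 gives

$$\hat\Phi(0)\le\Phi(0)\le f(0,0)+\kappa\Delta/2,\qquad D_0(0)\ge f(0,0)-\Delta/2.$$

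Thus $R_0(0,0)^2\le2h_0(0)\le2\kappa\Delta$. Strong monotonicity gives $\|z_0(0)\|_\nu\le\sqrt{\Delta/\nu}$. So the initial state is $2\sqrt{\kappa\Delta}$-warm.

*The number of stages.* In line 2 we have $\gamma=\epsilon/2000$, so Lemma 6 gives $\|x-x_c^*\|\le\epsilon/32$. If $\delta=\|x-c\|>\epsilon/8$, then

$$\hat\Phi(x)\le\hat\Phi(c)-\|x_c^*-c\|^2+\|x_c^*-x\|^2\le\hat\Phi(c)-\delta^2/2.$$

Summing over the moves of the center gives $\sum\delta^2\le2\Delta$. There are therefore $O(A)$ stages, and $\sum\delta\le16\Delta/\epsilon$. A stage that follows a move of size $\delta$ starts $O(\delta)$-warm. By (4), the hypothesis of Lemma 6 holds at every stage.

*The output.* When line 2 ends, $\|\nabla\Phi(x_c^*)\|=2\|x_c^*-c\|\le\epsilon/2$. The last stage starts $O(\epsilon)$-warm and returns a point within $\epsilon/(32\kappa)$ of $x_c^*$. By Lemma 1(a), this point is $\epsilon$-stationary.

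*The time.* By Lemma 6 and $\kappa\le A$, valid path budgets for the two ladders are

$$P_1=\tilde O(\sqrt\kappa\,\Delta/\epsilon),\qquad P_2=\tilde O(\sqrt\kappa\,\epsilon).$$

In Lemma 3, the first ladder has $V=\tilde O(\kappa A)$ and $\max b=\tilde O(S)$. The second has $V=\tilde O(\kappa S)$ and $\max b=\tilde O(\kappa S)$. Since $\kappa S\le A$, the requests of both ladders satisfy

$$\sum(1+b)=\tilde O(\kappa A),\qquad \sum b^2=\tilde O(\kappa AS).\tag{8}$$

There are $Q=\tilde O(A\sqrt{\nu\kappa})$ epochs, and their local work takes time $\tilde O(Q/\nu^2)$. This is $\tilde O(A\kappa^2)$ if $\kappa\le\sqrt\rho$, and $\tilde O(A\sqrt\kappa\rho^{3/4})$ otherwise. In both cases it is $\tilde O(\kappa A\sqrt\rho)$. The first bound of Lemma 2 and (8) now prove Theorem 1.

If $\kappa\le\sqrt\rho$, Theorem 2 follows from Theorem 1. Otherwise, the second bound of Lemma 2 shows that all requests take time

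$$\tilde O\big(Q\rho+\min\{\kappa A,QD\}+\kappa AS/n\big).$$

Here $Q\rho=\tilde O(A\sqrt\kappa\rho^{3/4})$, which proves Theorem 2. ∎

# B Proof of Lower Bounds

Auxiliary notation in this appendix is independent of that in Appendix A.

## B.1 Basic Lemmas

**Lemma 7** (Gaussian facts [25, 26]).

(a) Let $\theta$ have law $N(0,I_k/k)$, or be uniform on the unit sphere of $\mathbb R^k$. For fixed $w\neq0$ and $r>0$, $\Pr(\langle\theta,w\rangle>r)\le\exp(-kr^2/(2\|w\|^2))$. Also, $3/4\le\|\theta\|^2\le2$ except with probability $e^{-\Omega(k)}$.

(b) Let a $k\times T$ matrix have independent $N(0,1/k)$ entries, with $T\le k/4$. Its operator norm is at most $2$ except with probability $e^{-k/8}$.

(c) If $\varphi$ is a smooth positive probability density with respect to $N(0,I_k/k)$, then

$$\mathbb E[\varphi\log\varphi]\le\frac1{2k}\mathbb E[\varphi\|\nabla\log\varphi\|^2].$$

(d) If $G\sim N(0,vI)$ and $E$ is an event, then $\|\mathbb E[G\mid E]\|^2\le2v\log(1/\Pr E)$.

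Part (c) is the Gaussian logarithmic Sobolev inequality. For (d), Jensen's inequality gives $\exp\langle h,\mathbb E[G\mid E]\rangle\le e^{v\|h\|^2/2}/\Pr E$, and we optimize over $h$.

## B.2 Important Conclusions

Put $a=10^{-6}$. For $b>0$ and an integer $s\ge0$, let $\lambda=s/b^2$. Call $(b,s)$ *hard* for a network if one of the following holds.

- (i) Every ball of radius $s$ has at most $N$ nodes, and $N\lambda\le a$.
- (ii) We have $\lambda\le a$ and $sB\le ak$.
- (iii) The network is a star, $\lambda\le a$, and $\lambda sB\le ak$.

**Lemma 8** (Estimation). Let $\theta\sim N(0,I_k/k)$. Given $\theta$, each node $i$ independently holds a tuple $X_i$ of $s$ independent draws from $N(\theta,b^2I_k/k)$. The nodes run a deterministic protocol for $s$ slots. Each then lists at most $m$ vectors of norm at most $3$. If $(b,s)$ is hard and $k\ge C\log(2nm)$, then

$$\Pr\big(\langle\theta,w\rangle>1/4\text{ for some listed }w\big)\le1/10.$$

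*Proof.* Call such a vector a *hit*. The case $s=0$ follows from Lemma 7(a), so assume $s\ge1$.

Suppose a list of size $m'$ is a function of a random variable $W$. Let $\Lambda$ be the density of the law of $W$ given $\theta$, with respect to some law that does not depend on $\theta$. A change of measure and Lemma 7(a) give

$$\Pr(\text{hit and }\Lambda\le e^{k/600})\le e^{k/600}m'e^{-k/288}\le m'e^{-k/600}.\tag{9}$$

For the data of $N$ nodes, take the reference law to be their law at $\theta=0$. Then $\mathbb E_\theta\Lambda=\exp(N\lambda k\|\theta\|^2)$. If $N\lambda\le a$, Markov's inequality and Lemma 7(a) give

$$\Pr(\Lambda>e^{3ak})\le e^{-\Omega(k)}.\tag{10}$$

*Case (i).* A node's list depends only on the data within distance $s$. Apply (9), (10) and a union bound over the nodes.

*Case (ii).* In one slot a node receives a sequence of nonempty strings of total length at most $B$. There are at most $4^B$ such sequences. Merge its lists over all possible receptions. The merged list depends only on $X_i$ and has size at most $m4^{sB}\le me^{2ak}$. Conclude as in case (i).

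*Case (iii).* Let $Y$ be the record of all messages. Each message enters or leaves the hub, so $Y$ takes at most $16^{sB}$ values.

The event $\{Y=y\}$ has the product form $\bigcap_i\{X_i\in E_{i,y}\}$. Here $E_{i,y}$ is the set of inputs on which node $i$ sends what $y$ prescribes when it receives what $y$ prescribes. Hence

$$p_\theta(y):=\Pr\nolimits_\theta(Y=y)=\prod_ip_{i,\theta}(y),\qquad p_{i,\theta}(y):=\Pr\nolimits_\theta(X_i\in E_{i,y}).$$

We discard transcripts of probability zero, which are the same for all $\theta$.

Fix $\theta$, and let $G_i\sim N(0,\lambda kI)$ be the gradient in $\theta$ of the log-density of $X_i$. Then

$$\nabla_\theta\log p_\theta(Y)=\sum_i\mathbb E_\theta[G_i\mid Y].$$

The $X_i$ remain independent given $Y$. For $i\ne l$, the expected inner product of summands $i$ and $l$ is therefore $\mathbb E_\theta\langle G_i,G_l\rangle=0$. Lemma 7(d) now gives

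$$\mathbb E_\theta\|\nabla_\theta\log p_\theta(Y)\|^2\le2\lambda k\,\mathbb E_\theta\log\frac1{p_\theta(Y)}\le6\lambda ksB.$$

Let $p(y)$ be the average of $p_\theta(y)$ over $\theta$, and put $\iota=\log(p_\theta(Y)/p(Y))$. Apply Lemma 7(c) to each density $\theta\mapsto p_\theta(y)/p(y)$ and average over $y$. This gives $\mathbb E\iota\le3\lambda sB\le3ak$. Since $\mathbb Ee^{-\iota}=1$, the negative part of $\iota$ has mean at most $1$. Thus

$$\Pr(\iota>200ak)\le1/50.$$

This exceptional event is common to all nodes, so it needs no union bound.

Node $i$'s list is a function of $(Y,X_i)$. For the reference law, draw $Y$ from $p$, and then draw $X_i$ from its law at $\theta=0$ conditioned on $E_{i,Y}$. The density is

$$e^{\iota}\cdot\Lambda_i\cdot\frac{p_{i,0}(Y)}{p_{i,\theta}(Y)},$$

where $\Lambda_i$ is the density in (10) for node $i$ alone. The last factor has mean $\sum_yp_{i,0}(y)\prod_{l\ne i}p_{l,\theta}(y)=1$, so it exceeds $e^{ak}$ with probability at most $e^{-ak}$.

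Except with probability $1/50+ne^{-\Omega(k)}$, all $n$ densities are thus at most $e^{204ak}\le e^{k/600}$. Applying (9) to each node finishes the proof. ∎

**The hard function.** Fix a smooth concave nondecreasing $\phi:[0,\infty)\to[0,3]$ that is the identity on $[0,2]$ and is constant on $[4,\infty)$. In any dimension, define $\pi(w)=\phi(\|w\|)w/\|w\|$, with $\pi(0)=0$. This map is $1$-Lipschitz, and its second derivative is bounded independently of the dimension.

Fix four smooth, nonnegative, nondecreasing functions, each with compactly supported derivative:

- $\chi=0$ on $(-\infty,1/4]$ and $\chi=1$ on $[1/2,\infty)$;
- $\beta=0$ on $(-\infty,2]$ and $\beta=1$ on $[3,\infty)$;
- $r=0$ on $(-\infty,1]$ and $r'=1$ on $[2,3]$;
- $q'=3$ on $[-1,2]$.

The variables are $u,w\in\mathbb R^k$. Split $u$ into blocks $u_1,\dots,u_T$ of dimension at least $\lfloor k/T\rfloor$. Let $v_j$ be a unit vector in block $j$, and let $\Theta=(\theta_1,\dots,\theta_T)\in\mathbb R^{k\times T}$. For absolute constants $K_1,K_2,K_3$ chosen below, put

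$$a_j=\langle v_j,K_3\pi(u_j/K_3)\rangle,\qquad e_j=\langle\theta_j,\pi(w)\rangle,\qquad \beta_j=\beta(a_j).$$

Set $\beta_0=1$, $\beta_{T+1}=0$ and $\Gamma=(\beta_{j-1}-\beta_j)_{j=1}^T$. For $Z\in\mathbb R^{k\times T}$, define

$$H(u,w;Z)=\tfrac12\|u\|^2+\tfrac{K_1}2\|w\|^2-K_1\langle\pi(w),Z\pi(\Gamma)\rangle-\sum_{j=1}^T\Big[K_2r(a_j)+\big(\beta_{j+1}+\chi(e_j)\big)q(a_j)\Big].\tag{11}$$

The variable $u$ records progress along the chain. At link $j$, the variable $w$ is pulled toward column $j$ of $Z$. The direction $v_j$ stays hidden until $w$ has constant correlation with $\theta_j$. Because $w$ is reused, each link is a new estimation problem in all $k$ coordinates.

Call $\Theta$ *regular* if $\|\Theta\|_{\rm op}\le2$ and $3/4\le\|\theta_j\|^2\le2$ for every $j$.

**Lemma 9.** The constants can be chosen so that the following hold for every regular $\Theta$.

(a) The function $\langle\pi(w),Z\pi(\Gamma)\rangle$ has gradient and Hessian of norm at most $C\|Z\|_{\rm op}$.

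(b) The function $H_\Theta=H(\cdot;\Theta)$ is $C$-smooth. Moreover, $\|\nabla H_\Theta(0)\|\le C$ and $H_\Theta(0)-\inf H_\Theta\le CT$.

(c) If $\|\nabla H_\Theta(u,w)\|<1$, then $a_T>3$.

*Proof.* The blocks are disjoint. Along a unit direction, the vector $(a_j)_j$ therefore has first derivative bounded in $\ell_2$ and second derivative bounded in $\ell_1$. The same is true of $\Gamma$. Since $\pi$ is bounded, (a) follows.

Both derivatives of $(e_j)_j$ are bounded in $\ell_2$. Also $\sum e_j^2\le36$, so at most $576$ of the $e_j$ exceed $1/4$. Regard the sum in (11) as a function of the $a_j$ and $e_j$. Its gradient in the $a_j$ is bounded in $\ell_\infty$, and its gradient in the $e_j$ is bounded in $\ell_2$. Its Hessian has boundedly many nonzero entries in each row, all bounded. The chain rule gives smoothness.

The non-quadratic part of $H_\Theta$ is at most $CT$ in absolute value, and $\nabla H_\Theta(0)=(0,-K_1\theta_1)$. This proves (b).

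For (c), we choose the constants in order. The $w$-gradient of the sum in (11) is bounded by a constant $C_1$ that does not depend on $K_1,K_2,K_3$. Take $K_1=8(C_1+1)$. Next,

$$\nabla_{u_j}H_\Theta=u_j-\psi_j\nabla a_j,\qquad \psi_j=K_2r'(a_j)+\big(\beta_{j+1}+\chi(e_j)\big)q'(a_j)+\beta'(a_j)E_j,$$

where $|E_j|\le\sup q+9K_1$. Take $K_2=4+(\sup\beta')(\sup q+9K_1)$. Finally, take $K_3$ so that $|\psi_j|+1\le2K_3$ always holds.

Suppose $\|\nabla H_\Theta\|<1$. Then $\|u_j\|<2K_3$, so $a_j=\langle v_j,u_j\rangle$ and $\nabla a_j=v_j$. Hence $|a_j-\psi_j|<1$.

If $a_j\in[2,3]$, then $\psi_j\ge4$, which is impossible. So $\beta_j\in\{0,1\}$ and $\beta'(a_j)=0$. This gives $\psi_j\ge0$ and $a_j>-1$. If $\beta_j=0$, then $a_j\in(-1,2)$, so $q'(a_j)=3$ and $\psi_j<3$. Thus

$$\beta_j=0\quad\Longrightarrow\quad\beta_{j+1}=0\ \text{ and }\ \chi(e_j)<1.\tag{12}$$

Assume $a_T\le3$, and let $j$ be the first index with $\beta_j=0$. By (12), $\Gamma$ is the $j$th coordinate vector. The bound on the $w$-gradient then gives $\|w-\nabla\pi(w)\theta_j\|\le1/8$. So $\|w\|<2$, and therefore $\|w-\theta_j\|\le1/8$. Consequently $e_j\ge3/4-\sqrt2/8>1/2$, which contradicts (12). ∎

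We now apply the lifting of [9]. Let $\Xi$ be a $k\times T$ matrix with independent $N(0,1/k)$ entries. Let $\bar\Xi=\Xi$ if $\|\Xi\|_{\rm op}\le2$, and $\bar\Xi=0$ otherwise. For small absolute constants $c_1,c_2\le1$ and $0<b\le c_1S$, set

$$\omega=\sqrt{8/\kappa},\qquad \ell=\frac{C\epsilon}{L}\max\{1,b/\kappa\},\qquad T=\lfloor c_2A\min\{1,\kappa/b\}\rfloor,$$

$$F(x,y;\Xi)=2\epsilon\ell\,H(\omega y/\ell;\ \Theta+b\bar\Xi)-\frac L8\|\omega y-x\|^2.\tag{13}$$

By (4), $T\ge4$ when $c_0$ is small enough.

**Lemma 10.** For regular $\Theta$, the instance (13) satisfies Assumptions 1 to 4. If $\|\nabla\Phi(x)\|\le\epsilon$, then $a_T>3$ at the point $x/\ell$.

*Proof.* Put $g(z)=2\epsilon\ell H_\Theta(z/\ell)$. Since $H$ is affine in $Z$ and $\mathbb E\bar\Xi=0$, we have

$$f(x,y)=g(\omega y)-\tfrac L8\|\omega y-x\|^2.$$

By Lemma 9 and the choice of $\ell$, the function $g$ is $L/8$-smooth and $F-f$ is $L/4$-smooth. The quadratic term is $L/2$-smooth, since $\omega\le1$. So $F$ is $L$-smooth.

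The strong concavity constant of $f$ is at least $\omega^2(L/4-L/8)=\mu$. The noise satisfies $\|\nabla F-\nabla f\|\le C\omega b\epsilon\le\sigma$.

Next, $\Phi(x)=\max_z\{g(z)-\frac L8\|z-x\|^2\}$. Hence $\Phi\ge g$ and $\Phi(0)\le g(0)+4\|\nabla g(0)\|^2/L$. The initial gap is thus $O(\epsilon\ell T)$, which is at most $\Delta$ for small $c_2$. Also $\|\nabla f(0,0)\|^2\le C\epsilon^2\le L\Delta$.

At the maximizer $z^*$, we have $\nabla\Phi(x)=\frac L4(z^*-x)=\nabla g(z^*)$. Therefore $\|\nabla g(x)\|\le\frac32\|\nabla\Phi(x)\|$. If $x$ is $\epsilon$-stationary, then $\|\nabla H_\Theta(x/\ell)\|\le3/4$, and Lemma 9(c) applies. ∎

**Lemma 11.** If $(b,s)$ is hard for $G$ and $b\le c_1S$, then $\mathcal T(G)\ge(s+1)T/4$.

*Proof.* Consider a protocol that runs for $t$ slots, where $t+1\le(s+1)T/2$. Then $t+1\le A^3$.

Draw each $v_j$ uniformly from its sphere and each $\theta_j$ from $N(0,I_k/k)$, all independently. We first analyze the oracle that uses $\Xi$ in place of $\bar\Xi$. Regard a query $(x,y)$ as a query to $H$ at $\omega y/\ell$. Regard the output $x$ as a query at $x/\ell$ in slot $t+1$.

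A query *touches* link $j$ if $a_j>1$ or $e_j>1/4$. Let $t_j$ be the first slot in which some query touches a link with index at least $j$, and put $t_0=0$. We claim that

$$\Pr\big(t_j\le\min\{t_{j-1}+s,\ t+1\}\big)\le1/8\qquad\text{for every }j.\tag{14}$$

*A truncated run.* Fix $j$. Modify (11) by deleting the summands with index $i\ge j$ and setting $\beta_i=0$ for $i\ge j$. This does not change the gradient at a point that touches no link $i\ge j$. With the same randomness, the original and truncated runs therefore make the same queries through slot $t_j$.

The truncated run is independent of $v_i$ for $i\ge j$ and of $\theta_i$ for $i>j$. Consider the event that one of its queries has $a_i>1$ for some $i\ge j$, or $e_i>1/4$ for some $i>j$. By Lemma 7(a) and (5), its probability is at most

$$2n(t+1)T\,e^{-\Omega(k/T)}\le1/100.$$

*Reduction to estimation.* Let $t'$ be the first slot in which the truncated run touches link $j-1$, with $t'=0$ if $j=1$. The two runs agree through slot $t_j$, so $t_{j-1}\le t'$. It remains to bound the probability that a truncated query has $e_j>1/4$ by slot $\min\{t'+s,t+1\}$.

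Condition on the protocol's randomness, on $(v_i,\theta_i)_{i<j}$, and on the first $j-1$ columns of all sample matrices. Column $j$ affects a truncated answer only if $\beta_{j-1}\ne0$. Hence $t'$ and the whole history before it are now fixed.

During slots $t',\dots,t'+s-1$, each node uses column $j$ of at most $s$ of its sample matrices $\Theta+b\Xi$. List these columns in order of first use. Given $\theta_j$, they are independent draws from $N(\theta_j,b^2I_k/k)$. This also covers samples drawn before $t'$, because their $j$th columns have not yet affected the run.

The truncated run depends on $\theta_j$ only through these columns. It is thus a protocol as in Lemma 8, in which each node lists the vectors $\pi(w)$ from its at most $t+1$ queries. The probability in question is at most $1/10$, which proves (14).

*Summing over links.* If $t_T\le t+1$, then at most $T/2$ of the increments $t_j-t_{j-1}$ exceed $s$. So at least $T/2$ of the events in (14) occur. By Markov's inequality, $\Pr(t_T\le t+1)\le1/4$.

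By Lemma 7 and (5), with probability at least $0.99$, the matrix $\Theta$ is regular and all of the at most $nt$ samples have $\bar\Xi=\Xi$. By Lemma 10, the true protocol's probability of success conditional on regular $\Theta$ is at most $0.26/0.99<1/3$. Some fixed admissible instance therefore defeats it.

It follows that $\mathcal T(G)+1>(s+1)T/2$. Since $T\ge4$, the lemma follows. ∎

## B.3 Proof for Theorem 3 and the Corollaries

Recall that $B=4k/\rho$. First take $b=c_1S$. Since $\kappa\le S$, we have $T=\Omega(\kappa A/S)$. Apply Lemma 11 with three choices of $s$.

- On any network, $s=\lfloor ab^2/n\rfloor$ satisfies (i). This gives $\Omega(\kappa AS/n)$.
- On the ring, balls of radius $s$ have at most $2s+1$ nodes. So $s=\lfloor b\sqrt{a/3}\rfloor$ satisfies (i). This gives $\Omega(\kappa A)$.
- On the star, $s=\lfloor ab\min\{b,\sqrt\rho\}\rfloor$ satisfies (iii). Since $\sqrt\rho\le S$, this gives $\Omega(\kappa A\sqrt\rho)$.

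Next take $b=c_1\sqrt\rho$ and $s=\lfloor ab^2/4\rfloor$. This pair satisfies (ii) on every network, and $T=\Omega(A\min\{1,\kappa/\sqrt\rho\})$. Lemma 11 gives $\Omega(A\min\{\rho,\kappa\sqrt\rho\})$. Theorem 3 follows. Together with Theorem 1, it gives Corollary 1.

For Corollary 2, put $U_1=\kappa/\sqrt\rho$ and $U_2=n\sqrt\rho/S$, and measure time in units of $\kappa A\sqrt\rho$. Theorems 1 to 3 give

$$\mathcal T(\mathrm{star})=\tilde\Theta(1+U_2^{-1}),$$

$$\Omega\big(\min\{1,U_1^{-1}\}+U_2^{-1}\big)\le\min_G\mathcal T(G)\le\tilde O\big(U_1^{-1/2}+U_2^{-1}\big).$$

Dividing, and noting that the ratio is at least $1$, proves the first claim. For the ring, use Theorems 2 and 3 and the fact that $\sqrt\kappa\rho^{3/4}\le\kappa$ when $\kappa\ge\rho^{3/2}$.

For Remark 2, take $\ell=C(1+b)\epsilon/L$ and $T=\lfloor c_2A/(1+b)\rfloor$ instead. The first term of (13) is then $L/8$-smooth in $\omega y$ for every sample. Every sample is therefore $\mu$-strongly concave in $y$. The two choices of $(b,s)$ that apply to every network give $\Omega(AS/n)$ and $\Omega(A\sqrt\rho)$. ∎
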